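\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\floatname{algorithm}{Procedure}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}
\title{Privacy of Cluster-Adaptive Randomization:\\ From a Secret Order to Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster-adaptive randomization (CAR) assigns the clusters of a social network in pairs, choosing the better balanced assignment with probability $q$. The assignments are visible to users, and they depend on cluster features that may be confidential. In this paper, we determine what they disclose when the clusters are independent and numerous. If the order of the clusters is public, an observer who knows the other clusters can distinguish two values of a cluster's features with vanishing error, for every $q>1/2$. If the order is random and secret, the assignments asymptotically disclose exactly as much as the features plus independent noise. The law of this noise is the stationary law of the imbalance. As a consequence, no observer can tell the true features from an independent copy with limiting probability above $q$, in any dimension. For weakly biased coins, CAR in a secret order is within a constant factor of the best balance available to any procedure with the same leakage, and a smoothed coin attains the optimal constant. The proof is an entropy argument for the shuffled increments of a Markov chain, and it covers discrete, continuous and mixed features.
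\end{abstract}

\section{Introduction}

A/B tests on social networks are often randomized by clusters, so that most users share a treatment with their friends. Since clusters differ from one another, precision can be gained by balancing their features. Zhou, Liu, Li and Hu \cite{zhou} proposed cluster-adaptive randomization (CAR) for this purpose.

Let $X_1,\dots,X_m$ be the $p$-vectors of features of $m=2n$ clusters. Put $T_j=1$ if cluster $j$ receives treatment A and $T_j=0$ if it receives B, and let $z_j=2T_j-1$. With equal arms, the Mahalanobis distance is
\begin{equation}\label{eq:M}
M_m=\frac1m\,\eta_n^{\rm t}\Sigma^{-1}\eta_n,\qquad \eta_n=\sum_{j=1}^m z_jX_j,
\end{equation}
where $\Sigma$ is the covariance matrix of the features. CAR splits one pair of clusters at a time, and takes the split with the smaller distance with probability $q\in(1/2,1)$. The running imbalance is a positive recurrent Markov chain, which gives $M_m=O_p(1/m)$.

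The features suggested in \cite{zhou} include edge counts, ages and education levels. The last section of that paper notes that they may be sensitive, and advises leaving sensitive ones out. This raises a question. A platform can keep the features in its own hands, but it cannot hide which version of a product each cluster is using. \textit{What does the vector $T=(T_1,\dots,T_m)$ disclose about the features that CAR has balanced?}

There are two plausible answers. Each step of CAR reports one bit truthfully with probability $q$, as in Warner's randomized response \cite{warner}, which suggests that little is disclosed. On the other hand, each $X_j$ stays in the running imbalance and affects all later steps, which suggests that everything is disclosed.

The literature on adaptive randomization does not decide between these answers. It studies balance, inference and the predictability of assignments \cite{efron,huhu,ma,pocock,qin,zhang}. Work on privacy in experiments adds noise to the data or to the allocation rule \cite{javanmard,li,ohnishi,ponte}, and \cite{neyman} points out that released allocation probabilities can expose earlier outcomes. Private algorithms have also been built for discrepancy problems \cite{dupre}. Those works construct new mechanisms, whereas our question concerns an existing design that injects no noise into the data.

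The closest mathematical results are on privacy amplification by shuffling \cite{erlingsson,feldman} and on permutation mixtures \cite{han}. The former require each output to be computed from one record and the earlier \textit{outputs}. The latter concern shuffled \textit{independent} variables. In CAR each output depends on all earlier \textit{records}, and it is seen together with the label of its cluster, so neither theory applies. To our knowledge, the effect of shuffling on what a biased coin design discloses has not been studied.

In this paper, we show that both answers occur, and that the order of the clusters decides between them. In a public order, CAR discloses as much as any procedure can. In a secret random order, it meets the randomized response bound in the limit. More precisely, it is asymptotically equivalent to releasing a cluster's features with additive noise drawn from the stationary law of the imbalance chain. A random order is already the first step of the pairwise procedure of Qin, Li, Ma and Hu \cite{qin}, who remark that different orders perform similarly. It does not appear in Procedure 1 of \cite{zhou}. In a network experiment it is easy to restore and to keep secret, because all clusters are available in advance.

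The rest of the paper is arranged as follows. Section \ref{sec:main} defines the procedure and its leakage and states the results. Section \ref{sec:ex} solves two examples. Sections \ref{sec:con} and \ref{sec:bi} discuss the scope of the results, and the proofs are in the appendix.

\section{Cluster-Adaptive Randomization in a Secret Order}\label{sec:main}

As in the proof of the balance theorem of \cite{zhou}, we treat $X_1,\dots,X_m$ as i.i.d. They take values in $\G=\mathbb Z^{p_1}\times\mathbb R^{p_2}$, where $p_1+p_2=p$. They have a finite second moment and a density $\nu$ with respect to the product of counting and Lebesgue measure. We assume that the differences between possible values of the integer part generate $\mathbb Z^{p_1}$. Then $\Sigma$ is positive definite.

Write $\ip uv=u^{\rm t}\Sigma^{-1}v$ and $|u|^2=\ip uu$, and let $\mu$ be the density of $D=X_1-X_2$. We use one symbol for a density and its law. The symbol $\|\cdot\|$ denotes the total variation norm, that is, the $L^1$ norm for densities.

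\subsection{Shuffled Cluster-Adaptive Randomization (SCAR)}

\begin{algorithm}[H]
\caption{Shuffled Cluster-Adaptive Randomization (SCAR)}
\begin{algorithmic}[1]
\State \textbf{Input:} $X_1,\dots,X_{2n}$; a coin $\varphi$
\State Draw a uniform permutation $\sigma$ of $\{1,\dots,2n\}$, and set $\eta_0\leftarrow0$
\For{$t=1$ to $n$}
\State $(i,j)\leftarrow(\sigma(2t-1),\sigma(2t))$
\State $(T_i,T_j)\leftarrow(1,0)$ with probability $\frac12\{1-\varphi(\ip{\eta_{t-1}}{X_i-X_j})\}$, and $(0,1)$ otherwise
\State $\eta_t\leftarrow\eta_{t-1}+z_iX_i+z_jX_j$
\EndFor
\State Discard $\sigma$ and $\eta_1,\dots,\eta_n$, and output $T$
\end{algorithmic}
\end{algorithm}

A \textit{coin} is an odd nondecreasing function $\varphi$ with $\theta:=\sup\varphi\in(0,1)$, and we put $q=(1+\theta)/2$. CAR uses Efron's coin $\varphi=\theta\sgn$ and takes $\sigma$ to be the identity. Our results hold for every coin unless one is specified. Since the clusters are exchangeable, shuffling does not change the law of $M_m$.

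Let $A_t$ and $B_t$ be the features of the clusters sent to A and B at step $t$. Given the past and $\eta_{t-1}=u$, the pair $(A_t,B_t)$ has density
\begin{equation}\label{eq:w}
w(u,a-b)\,\nu(a)\nu(b),\qquad\text{where}\quad w(u,y)=1-\varphi(\ip uy).
\end{equation}
Thus $\eta_t$ is a Markov chain whose step from $u$ has density $w(u,y)\mu(y)$. It has a unique stationary density $\pi$, which is even and positive (Lemma \ref{lem:erg}).

\subsection{Leakage of a Randomization Procedure}

We use an informed observer, as is usual in privacy analysis \cite{balle,dmns}. A target $J$ is drawn uniformly from $\{1,\dots,m\}$, and a decoy $X'\sim\nu$ is drawn independently. The observer knows $\nu$ and the procedure, and sees $J$, $T$ and the features $X_{-J}$ of all other clusters. The observer is then shown $X_J$ and $X'$ in random order, and must say which is real.

Let $\sP$ be the law of $(J,T,X_{-J},X_J,X')$, and let $\sP'$ be this law with the last two entries exchanged. Define the \textit{leakage} $\Lambda_m\ge0$ by
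\begin{equation}\label{eq:leak}
\rho=\frac{d\sP-d\sP'}{d\sP+d\sP'},\qquad
\Lambda_m^2=\int\rho^2\,d\sP=\frac12\int\frac{(d\sP-d\sP')^2}{d\sP+d\sP'} .
\end{equation}
Here $(1+\rho)/2$ is the posterior probability that the first candidate is real, and $\Lambda_m^2$ is Le Cam's divergence. The best guess is right with probability
\[
S_m=\frac12+\frac14\|\sP-\sP'\|\le\frac{1+\Lambda_m}2 .
\]
Complete randomization has $\Lambda_m=0$. Every procedure has $\Lambda_m^2\le\Prob(X_1\ne X_2)$, since equal candidates cannot be told apart.

\subsection{Theoretical Properties}

We begin with the order $1,\dots,m$.

\begin{theorem}[Disclosure in a public order]\label{th:pub}
If $\sigma$ is the identity, there is a guess such that
\[
\Prob(\text{the guess is wrong and }X_J\ne X')\to0,\qquad\text{as }m\to\infty.
\]
Hence $\Lambda_m^2$ converges to its largest possible value, $\Prob(X_1\neq X_2)$.
\end{theorem}

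The observer simply replays the procedure with each candidate. The wrong candidate shifts all later imbalances by a fixed vector, and so it keeps predicting the later assignments less well. Moving $q$ toward $1/2$ only delays its rejection. Our main theorem describes what remains when the order is hidden.

\begin{theorem}[A secret order acts as additive noise]\label{th:main}
Fix $k\ge1$ and put $R=\sum_{j>k}z_jX_j$. Let $\Pi$ be the random law on $\G^k$ with density proportional to
\begin{equation}\label{eq:Pi}
\pi\Big(R+\sum_{j\le k}z_jx_j\Big)\prod_{j\le k}\nu(x_j).
\end{equation}
Under SCAR, the following hold as $m\to\infty$.
\begin{enumerate}
\item The vector $(\eta_n,z_1,\dots,z_k,X_1,\dots,X_k)$ converges in total variation to a vector with independent components, namely one draw from $\pi$, $k$ fair signs and $k$ draws from $\nu$.
\item The posterior law of the first $k$ clusters satisfies
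\begin{equation}\label{eq:main}
\E\,\big\|\mathcal L(X_1,\dots,X_k\mid T,X_{k+1},\dots,X_m)-\Pi\big\|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

Take $k=1$. The observer can compute $-z_1R=X_1-z_1\eta_n$, which by part 1 is asymptotically $X_1$ plus independent noise with law $\pi$. Part 2 says that nothing else can be learned, even by an observer who examines all $m!$ orders. For a group of $k$ clusters, only a noisy version of their signed sum is disclosed.

The proof studies the posterior law of the last pair, given the two unordered arms. The chain rule for relative entropy bounds the information about this pair, on average over time, by the relative entropy of one step of the chain. The final imbalance alone supplies the relative entropy of one step of the \textit{reversed} chain. These two quantities are equal, so no further information can be present. A second entropy argument removes the average over time.

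The density $\pi$ is rarely explicit, but the leakage has a bound that does not involve it.

\begin{corollary}[The randomized response bound]\label{cor}
Under SCAR,
\begin{equation}\label{eq:lim}
\lim_{m\to\infty}\Lambda_m^2=\frac12\iint\frac{\{\pi(u)-\pi(u+y)\}^2}{\pi(u)+\pi(u+y)}\,\mu(y)\,du\,dy\ \le\ (2q-1)^2,
\end{equation}
and
\begin{equation}\label{eq:succ}
\lim_{m\to\infty}S_m=\frac12+\frac14\iint|\pi(u)-\pi(u+y)|\,\mu(y)\,du\,dy\ \le\ q .
\end{equation}
\end{corollary}

The bound protects the whole feature vector, and it does not deteriorate as more features are balanced. For continuous features and the value $q=0.85$ used in \cite{zhou}, hiding the order lowers the limiting success probability from $1$ to at most $0.85$. A weaker bound holds without passing to the limit.

\begin{theorem}[Leakage in finite samples]\label{th:fin}
Let $\kappa^*=q\log(2q)+(1-q)\log(2-2q)$. Under SCAR, for i.i.d.\ features with any law on $\mathbb R^p$, any fixed inner product, and every $N\ge1$,
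\[
\frac1N\sum_{n=1}^N\Lambda_{2n}^2\le1-e^{-4\kappa^*}.
\]
\end{theorem}

The right side is below $0.67$ at $q=0.85$, and is asymptotic to $2(2q-1)^2$ as $q\downarrow1/2$.

Lowering $q$ gives more privacy and less balance. To see whether another procedure could make this exchange on better terms, consider any sequence of procedures, sequential or not, that put $m/2$ clusters in each arm. Write
\[
\Lambda=\limsup_m\Lambda_m,\qquad V=\limsup_m\, m\,\E[M_m],\qquad \gamma=\min_{|e|=1}\E|\ip eD|>0 .
\]

\begin{theorem}[Optimal balance at a given leakage]\label{th:opt}
Suppose that $c_4^2:=p+\E|X_1-\E X_1|^4$ is finite, and keep $\nu$ fixed.
\begin{enumerate}
\item Every sequence of procedures with $V<\infty$ satisfies $\Lambda(\sqrt{2V}+c_4)\ge p$.
\item SCAR with Efron's coin has $\Lambda\le\theta$ and $\theta^2V\le p(p+1)/\gamma^2+O(\theta)$.
\item SCAR with the coin $\varphi(\zeta)=\max\{-\theta,\min(\theta,\theta^3\zeta)\}$ has $\Lambda^2\le(1+o(1))p\theta^3$ and $V\le(1+o(1))p/(2\theta^3)$, as $\theta\downarrow0$.
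\end{enumerate}
Consequently, the infimum of $V$ subject to $\Lambda\le\ell$ is $(1+o(1))\,p^2/(2\ell^2)$ as $\ell\downarrow0$.
\end{theorem}

Thus, for small leakage, Efron's coin loses a factor of at most $2(1+1/p)/\gamma^2$. For normal features this is less than $1.58(1+1/p)$. The lower bound in part 1 adapts the tracing argument of \cite{trace}. Parts 2 and 3 rest on Theorem \ref{th:main}.

We have used the population matrix $\Sigma$, as Lemma A.1 of \cite{zhou} does. The proofs of Theorems \ref{th:pub} and \ref{th:main} and Corollary \ref{cor} work for any fixed positive definite matrix. Their conclusions are unaffected by a change of $o(1)$ in total variation in the joint law of the features and $T$. They therefore also cover the \textit{sample} covariance matrix in three cases.
\begin{enumerate}
\item Efron's coin is used and $p=1$. The matrix then plays no role.
\item The matrix is rounded to a fixed number of decimals, $\Sigma$ is not on a rounding boundary, and its rounding is positive definite. The rounded matrix is then constant with probability tending to one.
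\item Efron's coin is used, the features are bounded integers, and $\Sigma$ lies outside a Lebesgue null set. By the Borel--Cantelli lemma, almost every $\Sigma$ has a $c>0$ with $|\ip uy|\ge c|u|^{-p-1}$ for all nonzero $u\in\mathbb Z^p$ and all nonzero values $y$ of $D$. Bounded steps and negative drift give $\max_{t\le n}|\eta_t|=O_p(\log m)$ \cite{hajek}. With probability tending to one, an error of $O_p(m^{-1/2})$ in the matrix then changes none of the signs used by the procedure.
\end{enumerate}

\section{Two Hypothetical Networks}\label{sec:ex}

In this section we compute the noise for Efron's coin in two networks with one feature per cluster.

In the first network, $X_j\in\{0,1\}$ records whether a confidential tie is present in cluster $j$. The imbalance is a lazy version of Efron's chain \cite{efron}, and detailed balance gives
\[
\pi(0)=\frac{\theta}{1+\theta},\qquad \pi(\pm i)=\frac{\pi(0)}{2q}\Big(\frac{1-q}q\Big)^{i-1},\quad i\ge1 .
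\]
The ratio of neighboring values is at most $q/(1-q)$. Hence the limiting mechanism is differentially private with parameter $\log\{q/(1-q)\}$, which is exactly the parameter of randomized response. Since $\pi$ is unimodal, $\|\pi-\pi(\cdot+1)\|=2\pi(0)$.

In the second network, $X_j$ is a standard exponential activity level, so $\mu(y)=e^{-|y|}/2$. Then $\pi(u)=\frac\theta2e^{-\theta|u|}$. Indeed, for $v>0$, the ranges $u<0$, $0<u<v$ and $u>v$ contribute the three terms in
\[
\int\pi(u)w(u,v-u)\mu(v-u)\,du=\frac\theta4e^{-v}+\frac\theta4(e^{-\theta v}-e^{-v})+\frac\theta4e^{-\theta v}=\pi(v).
\]
Here $\|\pi-\pi(\cdot+y)\|=2(1-e^{-\theta|y|/2})$.

\begin{table}[H]
\centering
\caption{Exact limits of the observer's success probability, given that the candidates differ.}\label{tab}
\begin{tabular}{llcccc}
\hline
\textit{Order}&\textit{Feature}&\textit{Limit}&$q=0.6$&$q=0.75$&$q=0.85$\\
\hline
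Public&Either&$1$&1&1&1\\
Secret&Binary&$(1+2\theta)/(2+2\theta)$&0.583&0.667&0.706\\
Secret&Exponential&$(1+\theta)/(2+\theta)$&0.545&0.600&0.630\\
\hline
\end{tabular}
\end{table}

\textbf{Results:} Table \ref{tab} follows from Theorem \ref{th:pub} and (\ref{eq:succ}). In each network the two orders give the same law of $M_m$. In the second network, the limit of SCAR is precisely the Laplace mechanism of \cite{dmns} with scale $1/(2q-1)$, although the procedure never draws Laplace noise.

\section{Conclusion}\label{sec:con}

In this paper, we determined what the assignments of CAR disclose about the balanced features. The order of the clusters has no effect on the law of the imbalance, but it separates complete disclosure from a bounded leak. When the order is secret, the stationary law that describes the balance of CAR also describes its privacy, and $q$ bounds the limiting success probability of an informed observer. We have not obtained a rate of convergence in Theorem \ref{th:main}. Dependent clusters, and the unrounded sample covariance matrix of several continuous features, also remain open.

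\section{Broader Impact}\label{sec:bi}

An experimenter who balances sensitive features should draw a fresh random order, conceal both the order and the pairs, and avoid launching the treatments in that order. Our guarantees are averages over independent clusters. They are not worst-case differential privacy, and an extreme cluster may be more exposed than a typical one. They concern the assignments of a single experiment. Repeated experiments on the same clusters, or the release of responses or of $M_m$, can disclose more.

\newpage
\appendix
\section{Proof of the Main Results}

Throughout, $K$ is the transition kernel of the imbalance, $\Delta_t=A_t-B_t$ is its $t$th step, and $\lambda_t=K^t(0,\cdot)$. For a law $\lambda$ we write $\lambda(h)=\int h\,d\lambda$. Since $\mu$ is even and $\varphi$ is odd, an even function of $y$ has the same integral against $w(u,y)\mu(y)$ as against $\mu(y)$.

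\subsection{Proof of Theorem \ref{th:pub}.}

In a public order, the assignments that follow the target provide an ever growing amount of evidence about it.

\begin{proof}[Proof of Theorem \ref{th:pub}]
Let the target be in pair $s$. For each candidate, the observer computes the imbalances $\eta_s,\eta_{s+1},\dots$ and the product of $w(\eta_{l-1},\Delta_l)$ over the next $t$ pairs. The guess is the candidate with the larger product. The decoy shifts these imbalances by $\delta=z_J(X'-X_J)$, so the ratio of its product to the true one is
\[
U_t=\prod_{l=s+1}^{s+t}\frac{w(\eta_{l-1}+\delta,\Delta_l)}{w(\eta_{l-1},\Delta_l)} .
\]
Condition on $\eta_s$ and on $\delta\ne0$, and put
\[
h(u)=\int\sqrt{w(u,y)w(u+\delta,y)}\,\mu(y)\,dy\in[1-\theta,1].
\]
Suppose that $h=1$ almost everywhere. By the equality case of the Cauchy--Schwarz inequality, $\varphi(\ip{u+i\delta}D)$ then does not depend on $i\in\mathbb Z$, almost surely, for almost every $u$. Letting $i\to\pm\infty$ gives $\ip\delta D=0$ almost surely, which is impossible. Hence $\pi(\log h)<0$.

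The process $\sqrt{U_t}/\prod_{l=s+1}^{s+t}h(\eta_{l-1})$ is a nonnegative martingale, so it is almost surely bounded. By the strong law in Lemma \ref{lem:erg}, $U_t\to0$ almost surely.

It follows that $\Prob(U_t\ge1,\ \delta\ne0\mid\eta_{s-1}=u)\to0$ for each $u$, for either position of the target in its pair. This function of $u$ does not depend on $s$, and $\lambda_{s-1}$ converges in total variation. Therefore $\sup_s\Prob(U_t\ge1,\ \delta\neq0)\to0$. Take $t=\lfloor\sqrt n\rfloor$. The target is in the last $t$ pairs with probability $o(1)$, which proves the first claim. That claim gives $\int|\rho|\,d\sP\to\Prob(X_1\ne X_2)$. The second claim follows, because $|\rho|\le1\{X_J\ne X'\}$.
\end{proof}

The next lemma is standard. Versions of it appear in \cite{ma,zhang,zhou}, and we verify it under our assumptions.

\begin{lemma}\label{lem:erg}
The chain has a unique stationary density $\pi$, which can be taken even, positive and finite. From every starting point $u$, we have $\|K^t(u,\cdot)-\pi\|\to0$, and time averages of bounded functions converge almost surely to their $\pi$-means. Moreover, $\pi*\mu\le\pi/(1-\theta)$ almost everywhere.
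\end{lemma}

\begin{proof}
The function $\mu(y)=\int\nu(x+y)\nu(x)\,dx$ is an increasing limit of continuous functions, as one sees by truncating $\nu$. So $\{\mu>0\}$ is an open symmetric neighborhood of $0$, and by assumption it generates $\G$. The convolution power $\mu^{*t}$ is lower semicontinuous, and it is positive on the $t$-fold sum of this set. Hence, on any compact set, $\mu^{*t}$ is bounded away from zero for each large $t$. The density of $K^t(u,\cdot)$ at $v$ is at least $(1-\theta)^t\mu^{*t}(v-u)$. Thus the chain is irreducible and aperiodic, and compact sets are small.

Put $\psi(u)=\E[\ip uD\varphi(\ip uD)]\ge0$. Then
\begin{equation}\label{eq:drift2}
\int|v|^2K(u,dv)-|u|^2=\E|D|^2-2\psi(u),\qquad \liminf_{|u|\to\infty}\frac{\psi(u)}{|u|}\ge\theta\gamma,
\end{equation}
where the inequality is Fatou's lemma. The drift is bounded above, and it is below $-1$ outside a compact set, so the chain is positive Harris recurrent. This gives uniqueness and both limits \cite[Theorems 11.3.4, 13.0.1 and 17.0.1]{mt}. Evenness follows from uniqueness and $w(-u,-y)=w(u,y)$. The other claims follow from $\pi=\pi K^t\ge(1-\theta)^t\pi*\mu^{*t}$.
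\end{proof}

\subsection{Proof of Theorem \ref{th:main}.}

In a secret order, the likelihood is an average over all orders. We show that it depends on any one cluster essentially only through $\pi(\eta_n)$.

Fix a starting point $u$. By (\ref{eq:w}), the lists $(A_1,\dots,A_t)$ and $(B_1,\dots,B_t)$ have density
\[
W_t^u(a,b)=\prod_{l=1}^tw\Big(u+\sum_{i<l}(a_i-b_i),\,a_l-b_l\Big)
\]
with respect to $\nu^{\otimes2t}$. All integrals over lists are taken against this measure. Let $f_t^u$ be the average of $W_t^u$ over separate permutations of $a$ and of $b$, with $f_0^u=1$. A missing superscript means $u=0$. For lists of length $t$, we always write
\[
v=u+\sum_{i\le t}(a_i-b_i),\qquad y=a_t-b_t,
\]
and $f_{t-1}^u$ is evaluated at the lists without their last entries. Define
\begin{equation}\label{eq:ft}
\tilde f_n=f_{n-1}\,\frac{\pi(v)}{\pi(v-y)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
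There are three steps.
\begin{enumerate}
\item A given assignment with equal arms is compatible with $2^n(n!)^2$ orders. Each of them produces it with probability $2^{-n}W_n$, evaluated in that order. So its probability given the features is $\binom{2n}n^{-1}f_n(a,b)$, where $a$ and $b$ list the features in the two arms. Hence $T$ is uniform over such assignments. Given $T$, the two arms have density $f_n$, however the clusters in each arm are listed. Part 1 now follows from Lemma \ref{lem:mix} below.

\item Let $P$ be the joint law of $T$ and the features. Let $\cE_j$ be the kernel that redraws $X_j$ from the density proportional to $\nu(x)\pi(z_jx+\sum_{l\ne j}z_lX_l)$. Its normalizing constant is positive. It is finite almost everywhere, since it integrates to one as a function of the sum. On the exceptional set we draw from $\nu$. The same remarks apply to (\ref{eq:Pi}).

Given $T$, list cluster $j$ last in its arm. The function $\tilde f_n$ is $\pi(v)$ times a function that involves neither $a_n$ nor $b_n$. So the measure with density $\tilde f_n$ is invariant under $\cE_j$. By Lemma \ref{lem:key} below,
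\begin{equation}\label{eq:one}
\|P\cE_j-P\|\le2\|f_n-\tilde f_n\|\to0 .
\end{equation}

\item Let $\cE$ redraw $(X_1,\dots,X_k)$ from $\Pi$, so that the left side of (\ref{eq:main}) is $\|P\cE-P\|$. For almost every $(R,z_1,\dots,z_k)$, the kernel $\mathcal S=\cE_1\cdots\cE_k$ is a Gibbs sampler for $\Pi$ with a positive transition density with respect to $\Pi$. An irreducible aperiodic kernel with an invariant law converges to that law in total variation from almost every point \cite[Theorem 1]{tierney}. For every $t$,
\[
\|P\cE-P\|\le2kt\|f_n-\tilde f_n\|+\E\,\|\mathcal S^t((X_1,\dots,X_k),\cdot)-\Pi\| .
\]
The last norm is a bounded function of the vector in part 1, and this function does not depend on $m$. Let $m\to\infty$ using part 1, and then let $t\to\infty$ using dominated convergence.\qedhere
\end{enumerate}
\end{proof}

The proof used two lemmas. The first is a consequence of ergodicity.

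\begin{lemma}\label{lem:mix}
Fix an initial law and $k$. Run the chain for $t$ steps, shuffle the two lists separately, and let $C_1,\dots,C_k$ be the entries in $k$ given distinct places. Then the law of $(\eta_t,C_1,\dots,C_k)$ converges to $\pi\otimes\nu^{\otimes k}$ in total variation as $t\to\infty$.
\end{lemma}

\begin{proof}
Condition on the steps at which the entries were assigned, and relabel so that these are $i_1\le\dots\le i_k$. The gaps in $0,i_1,\dots,i_k,t$ tend to infinity in probability. It therefore suffices to treat deterministic steps with diverging gaps. Put $i_{k+1}=t+1$.

We show by induction on $l\le k+1$ that $(C_1,\dots,C_{l-1},\eta_{i_l-1})$ converges to $\nu^{\otimes(l-1)}\otimes\pi$. The case $l=1$ is Lemma \ref{lem:erg}. If the claim holds for $l$, then $(C_1,\dots,C_l,\eta_{i_l})$ converges in total variation to a fixed law. Since $\pi$ is even, $\int\pi(u)w(u,y)\,du=1$ for every $y$. So, by (\ref{eq:w}), the first $l$ coordinates of the limit have law $\nu^{\otimes l}$. Applying Lemma \ref{lem:erg} across the next gap, with dominated convergence, gives the claim for $l+1$.
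\end{proof}

The second lemma is the core of the argument.

\begin{lemma}\label{lem:key}
$\|f_n-\tilde f_n\|\to0$ as $n\to\infty$.
\end{lemma}

To prove it, we introduce
\[
g_t^u=f_{t-1}^u\,w(v-y,y),\qquad r=r(v,y)=\frac{\pi(v-y)\,w(v-y,y)}{\pi(v)},\qquad e_t(u)=\int(g_t^u-rf_t^u)_+\in[0,1].
\]
Note that $\tilde f_n=g_n/r$. For an initial law $\lambda$, let $P_t^\lambda$ and $Q_t^\lambda$ be the laws of $(u,a,b)$ when $u\sim\lambda$ and the lists have densities $f_t^u$ and $g_t^u$, respectively. Under $P_t^\lambda$ both lists are fully shuffled. Under $Q_t^\lambda$ the last pair stays in the last place and the rest is shuffled. By Lemmas \ref{lem:erg} and \ref{lem:mix}, for fixed $\lambda$, the law of $(v,y)$ converges in total variation to
\begin{equation}\label{eq:vy}
\pi(v)\mu(y)\quad\text{under }P_t^\lambda,\qquad\qquad\pi(v)\mu(y)r(v,y)\quad\text{under }Q_t^\lambda .
\end{equation}

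We need two entropy identities. Put
\[
H_t(u)=\int f_t^u\log f_t^u,\qquad I_t(u)=\int g_t^u\log\frac{g_t^u}{f_t^u},\qquad\kappa_t(u)=\E_u\log w(\eta_{t-1},\Delta_t).
\]
All three are finite because $1-\theta\le w\le2$, and $0\le H_t\le t$. The symmetrization of $g_t^u$ is $f_t^u$, so $\int g_t^u\log f_t^u=H_t(u)$. Also $\int g_t^u\log g_t^u=H_{t-1}(u)+\kappa_t(u)$. Subtracting and summing gives the first identity,
\begin{equation}\label{eq:chain}
H_t+\sum_{s\le t}I_s=\sum_{s\le t}\kappa_s .
\end{equation}

For the second identity, let $\eta_0\sim\pi$ and $L=\log\pi(\eta_0)-\log\pi(\eta_1)$. Then $\E e^{-L}=\iint\pi(u+y)w(u,y)\mu(y)\,du\,dy\le2$, so $\E L_-<\infty$. If $\log\pi$ is truncated at $\pm c$, the resulting difference has mean zero by stationarity. Its positive and negative parts increase to $L_+$ and $L_-$ as $c\to\infty$. Therefore
\begin{equation}\label{eq:cob}
\E|L|<\infty,\qquad\E L=0 .
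\end{equation}
Since $\log r(\eta_1,\Delta_1)=\log w(\eta_0,\Delta_1)+L$, this gives
\begin{equation}\label{eq:rev}
\iint\pi\mu\,r\log r=\iint\pi\mu\,w\log w=:\kappa,
\end{equation}
with both integrals absolutely convergent. Thus the reversed and forward steps have the same relative entropy. Comparing (\ref{eq:chain}) with (\ref{eq:rev}) shows that $e_t$ is small at most times.

\begin{lemma}\label{lem:ces}
For every initial law $\lambda$, we have $\lambda(H_t)/t\to0$ and $t^{-1}\sum_{s\le t}\lambda(e_s)\to0$.
\end{lemma}

\begin{proof}
For $c>1$, let $r_c$ be $r$ truncated to $[1/c,c]$, and put
\begin{align*}
\Xi_s&=\int\lambda(du)\int\Big\{g_s^u\log\frac{g_s^u}{r_cf_s^u}-g_s^u+r_cf_s^u\Big\}\\
&=\lambda(I_s)-Q_s^\lambda(\log r_c)-1+P_s^\lambda(r_c).
\end{align*}
The expression in braces is at least $(\sqrt{g_s^u}-\sqrt{r_cf_s^u})^2$. Lemma \ref{lem:erg} gives $\lambda(\kappa_s)\to\kappa$. So (\ref{eq:vy}) and (\ref{eq:chain}) give
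\[
\frac{\lambda(H_t)}t+\frac1t\sum_{s\le t}\Xi_s\ \longrightarrow\ \epsilon_c:=\kappa-\iint\pi\mu\,(r\log r_c+1-r_c).
\]
As $c\to\infty$, we have $\epsilon_c\to0$ by (\ref{eq:rev}), the identity $\iint\pi\mu r=1$, and dominated convergence. Both terms on the left are nonnegative, so $\lambda(H_t)/t\to0$.

Next, $(g-h)_+\le2\sqrt g\,|\sqrt g-\sqrt h|$ for $g,h\ge0$, and $r_c-r\le1/c$. The Cauchy--Schwarz inequality therefore gives $\lambda(e_s)\le2\sqrt{\Xi_s}+1/c$. Hence
\[
\limsup_t\frac1t\sum_{s\le t}\lambda(e_s)\le2\sqrt{\epsilon_c}+\frac1c,
\]
and we let $c\to\infty$.
\end{proof}

To pass from most times to all times, we show that the shuffled lists do not reveal whether an entry was assigned early or late. Let $s=s_n\in[n/3,2n/3]$, and start the chain at $0$. In each list, independently, move a uniformly chosen entry from the last $s$ steps to the last place, and shuffle the others. Call the resulting law $\bar P_n$.

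\begin{lemma}\label{lem:pos}
$\|\bar P_n-P_n\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Shuffle both lists fully, obtaining $(a,b)\sim P_n$. Let $\alpha,\beta\in\{0,1\}^n$ mark the entries of $a$ and $b$ that came from the last $s$ steps. Then $(\alpha,\beta)$ is uniform on $\binom ns^2$ values. Given $(\alpha,\beta)$, the density of $(a,b)$ is $f_{n-s}$ at the unmarked entries times $f_s^{\eta_{n-s}}$ at the marked entries. Here $\eta_{n-s}$ is a function of the unmarked entries. So the mutual information is
\begin{align*}
\mathsf I(\alpha,\beta\,;a,b)&=H_{n-s}(0)+\lambda_{n-s}(H_s)-H_n(0)\\
&\le H_{n-s}(0)+\pi(H_s)+s\|\lambda_{n-s}-\pi\|=o(n),
\end{align*}
by Lemma \ref{lem:erg}, and by Lemma \ref{lem:ces} for the initial laws $\delta_0$ and $\pi$.

Write $\mathsf H$ for Shannon entropy. The usual bound on binomial coefficients gives $\mathsf H(\alpha,\beta)\ge n\mathsf H(\alpha_n,\beta_n)-2\log(n+1)$. Subadditivity and exchangeability give $\mathsf H(\alpha,\beta\mid a,b)\le n\mathsf H(\alpha_n,\beta_n\mid a,b)$. Hence
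\[
n\,\mathsf I(\alpha_n,\beta_n\,;a,b)\le\mathsf I(\alpha,\beta\,;a,b)+2\log(n+1)=o(n).
\]
The event $\{\alpha_n=\beta_n=1\}$ has probability at least $1/9$, and given this event $(a,b)$ has law $\bar P_n$. Thus $\mathrm{KL}(\bar P_n\,\|\,P_n)\le9\,\mathsf I(\alpha_n,\beta_n\,;a,b)\to0$, and Pinsker's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By Lemma \ref{lem:ces} with $\lambda=\pi$, we can choose $s=s_n\in[n/3,2n/3]$ with $\pi(e_s)\to0$. Since $0\le e_s\le1$ and $\|\lambda_{n-s}-\pi\|\to0$, we also have $\lambda_{n-s}(e_s)\to0$.

Consider the following kernel, acting on a point $u$ and two lists of length $s$. Draw the first $n-s$ pairs from their conditional law given $\eta_0=0$ and $\eta_{n-s}=u$. Add them to the front of the lists, and shuffle all but the last entry of each list. By the Markov property, this kernel sends $Q_s^{\lambda_{n-s}}$ to $Q_n$, and $P_s^{\lambda_{n-s}}$ to $\bar P_n$. It preserves $(v,y)$, so it sends $rP_s^{\lambda_{n-s}}$ to $r\bar P_n$.

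By the definition of $e_s$, the measure $Q_s^{\lambda_{n-s}}$ is at most $rP_s^{\lambda_{n-s}}$ plus a measure of mass $\lambda_{n-s}(e_s)$. Applying the kernel, $Q_n$ is at most $r\bar P_n$ plus a measure of the same mass. Therefore, for each $c>1$,
\[
e_n(0)\le\lambda_{n-s}(e_s)+c\,\|\bar P_n-P_n\|+Q_n(r>c).
\]
Let $n\to\infty$ and then $c\to\infty$. Lemma \ref{lem:pos} and (\ref{eq:vy}) give $e_n(0)\to0$.

It remains to divide by $r$. For any function $\chi(v,y)$ with values in $[0,1]$,
\begin{equation}\label{eq:chi}
\int\chi\tilde f_n=\int\lambda_{n-1}(du)\int\chi(u+y,y)\frac{\pi(u+y)}{\pi(u)}\mu(y)\,dy\ \longrightarrow\ \iint\chi\,\pi\mu,
\end{equation}
because the inner integral is at most $1/(1-\theta)$ almost everywhere, by Lemma \ref{lem:erg}. In particular, $\int\tilde f_n\to1$. Moreover,
\[
\int(\tilde f_n-f_n)_+\le c\,e_n(0)+\int1\{r<1/c\}\tilde f_n .
\]
Since $r>0$, (\ref{eq:chi}) shows that the right side vanishes as $n\to\infty$ and then $c\to\infty$. Finally, $\|f_n-\tilde f_n\|=2\int(\tilde f_n-f_n)_++1-\int\tilde f_n\to0$.
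\end{proof}

\subsection{Proof of Corollary \ref{cor}.}

The limits come from Theorem \ref{th:main}. The bound comes from testing stationarity against $\log\pi$, an idea used for diffusions by Bogachev and R\"ockner \cite{br}.

\begin{proof}[Proof of Corollary \ref{cor}]
By symmetry we may take $J=1$. The function $(s-t)^2/(s+t)$ is Lipschitz on the positive quadrant, so $\Lambda_m^2$ is Lipschitz in $P$ for the total variation norm. So is $S_m$. By (\ref{eq:one}), we may replace $P$ by $P\cE_1$. Under that law,
\begin{equation}\label{eq:rho}
\rho=\frac{\pi(u)-\pi(u+y)}{\pi(u)+\pi(u+y)},\qquad\text{where}\quad u=\eta_n,\quad y=z_1(X'-X_1).
\end{equation}
By part 1 of Theorem \ref{th:main}, $(u,y)$ converges to $\pi\otimes\mu$ in total variation. Write $\E_0$ for expectation under this limit. Then $\Lambda_m^2\to\E_0\rho^2$ and $2S_m-1\to\E_0|\rho|$. The map $(u,y)\mapsto(u+y,-y)$ preserves $\mu(y)\,du\,dy$ and changes the sign of $\rho$. Averaging over this map gives the integrals in (\ref{eq:lim}) and (\ref{eq:succ}).

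Put $L=\log\{\pi(u)/\pi(u+y)\}=2\artanh\rho$ and $\phi=\varphi(\ip uy)$. By (\ref{eq:cob}) and $w\ge1-\theta$, we have $\E_0|L|<\infty$ and $\E_0[(1-\phi)L]=0$. The same map gives
\[
\E_0L=\frac12\iint\{\pi(u)-\pi(u+y)\}L\,\mu=\frac12\iint\{\pi(u)+\pi(u+y)\}\rho L\,\mu=\E_0[\rho L].
\]
Hence
\begin{equation}\label{eq:id}
\E_0[(\rho-\phi)\artanh\rho]=0 .
\end{equation}
Let $c_\theta=\theta^{-1}\artanh\theta$. The function $(2/c_\theta)\artanh x-x-\theta$ is convex on $[0,1)$, negative at $0$, and zero at $\theta$. So it has the sign of $x-\theta$. Multiplying it by $x-\theta$ gives
\[
x^2-\theta^2\le\frac2{c_\theta}(x-\theta)\artanh x .
\]
Take $x=|\rho|$. Since $|\phi|\le\theta$, the right side is at most $(2/c_\theta)(\rho-\phi)\artanh\rho$. By (\ref{eq:id}), $\E_0\rho^2\le\theta^2$, and hence $\E_0|\rho|\le\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fin}.}

Step 1 of the proof of Theorem \ref{th:main} identified the density of the two arms as $f_n$. That calculation and (\ref{eq:chain}) use neither a density for $\nu$ nor any moments, and they are all that is needed here.

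\begin{proof}[Proof of Theorem \ref{th:fin}]
Pairing $y$ with $-y$ shows that $\int w\log w\,d\mu\le\kappa^*$ at every state. Thus $\kappa_n\le\kappa^*$, and (\ref{eq:chain}) gives $\sum_{n\le N}I_n(0)\le N\kappa^*$. By Jensen's inequality,
\[
\int\sqrt{f_nf_{n-1}}=\int g_n\sqrt{\frac{f_n}{g_n}\cdot\frac{f_{n-1}}{g_n}}\ \ge\ \exp\Big\{-\frac{I_n(0)+\kappa^*}2\Big\}.
\]
Condition on $J$ and $T$, and list the target last in its arm. Let $f_n'$ be $f_n$ with this entry replaced by an independent one. Since $f_{n-1}$ does not involve the entry, we may integrate it out first and apply the Cauchy--Schwarz inequality. This gives $(\int\sqrt{f_nf_{n-1}})^2\le\int\sqrt{f_nf_n'}$. Averaging over $J$ and $T$, we obtain
\[
e^{-I_n(0)-\kappa^*}\le\int\sqrt{d\sP\,d\sP'}=\int\sqrt{1-\rho^2}\,d\sP\le\sqrt{1-\Lambda_{2n}^2}.
\]
Square this, average over $n\le N$, and apply Jensen's inequality again.
\end{proof}

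\subsection{Proof of Theorem \ref{th:opt}.}

The lower bound holds because, in a balanced design, the other clusters must offset the target. The upper bounds combine (\ref{eq:id}) with drift estimates. Here we use that $\Sigma$ is the true covariance matrix, so that $\E\ip uD^2=2|u|^2$ and $\E|D|^2=2p$.

\begin{proof}[Proof of Theorem \ref{th:opt}]
\textit{Part 1.} Since the arms are equal, we may center the features. Put
\[
G=\ip{z_J\eta_n-X_J}{X'-X_J}=G_1-G_2,
\]
where $G_1=z_J\ip{\eta_n}{X'-X_J}$ and $G_2=\ip{X_J}{X'-X_J}$. Averaging over $J$ gives $\E G=p-\E|\eta_n|^2/m\to p$. The vector $z_J\eta_n-X_J$ is a function of $(J,T,X_{-J})$. So $G$ changes sign when the candidates are exchanged, and
\[
\E G=\frac12\int G\,(d\sP-d\sP')=\frac12\int G\rho\,(d\sP+d\sP')=\E[G\rho].
\]
We have $\E G_2^2=c_4^2$. Let $\omega_m=\max_{|e|=1}m^{-1}\sum_j\ip e{X_j}^2$, which tends to $1$ in $L^1$ by the law of large numbers. Given $T$ and the features, $G_1^2$ has mean at most $(1+\omega_m)|\eta_n|^2$. The Cauchy--Schwarz inequality now gives
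\begin{align*}
\E G&\le\Big(\E\frac{G_1^2}{1+\omega_m}\Big)^{1/2}\big(\E[(1+\omega_m)\rho^2]\big)^{1/2}+c_4\Lambda_m\\
&\le(\E|\eta_n|^2)^{1/2}\big(2\Lambda_m^2+\E|\omega_m-1|\big)^{1/2}+c_4\Lambda_m .
\end{align*}
Letting $m\to\infty$ proves part 1.

\textit{Part 2.} The function $|u|^3$ has a Lipschitz Hessian. Taylor's formula gives, for every coin,
\[
\int|v|^3K(u,dv)-|u|^3\le-3|u|\psi(u)+3(p+1)|u|+3C,
\]
where $C$ depends only on $\E|D|^3$. By (\ref{eq:drift2}), the right side is at most $-c(1+|u|^2)$ outside a compact set, for some $c>0$. Under such a drift condition, the means of functions bounded by $1+|u|^2$ converge \cite[Theorem 14.0.1]{mt}. So $V=\pi(|u|^2)<\infty$.

If nonnegative finite functions satisfy $KF\le F-h_1+h_2$, then $\pi(h_1)\le\pi(h_2)$ \cite[Theorem 14.3.7]{mt}. The two drift estimates therefore give
\begin{equation}\label{eq:mom}
\pi(\psi)\le p,\qquad\pi(|u|\psi)\le(p+1)\,\pi(|u|)+C .
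\end{equation}
For Efron's coin, $\psi(u)\ge\theta\gamma|u|$. Hence $\pi(|u|)\le p/(\theta\gamma)$ and $\theta\gamma V\le p(p+1)/(\theta\gamma)+C$. Together with Corollary \ref{cor}, this proves part 2.

\textit{Part 3.} We first claim that, for $|\rho|<1$ and $|\phi|\le\theta$,
\[
2(\rho-\phi)\artanh\rho\ge\rho^2-c_\theta\phi^2 .
\]
If $\rho(\rho-\phi)\ge0$, the left side is at least $2\rho(\rho-\phi)\ge\rho^2-\phi^2$. Otherwise $|\rho|<\theta$, and the left side is at least $2c_\theta\rho(\rho-\phi)\ge c_\theta(\rho^2-\phi^2)$. Since $c_\theta\ge1$, the claim holds in both cases.

The smoothed coin satisfies $\varphi(\zeta)^2\le\theta^3\zeta\varphi(\zeta)$. So (\ref{eq:id}) and (\ref{eq:mom}) give
\[
\Lambda^2\le c_\theta\E_0\phi^2\le c_\theta\theta^3\pi(\psi)\le c_\theta\,p\theta^3,
\]
and $c_\theta\to1$ as $\theta\downarrow0$.

This coin also satisfies $\zeta\varphi(\zeta)\ge\theta^3\zeta^2/(1+\theta^2|\zeta|)$. With $\zeta=\ip uD$, the Cauchy--Schwarz inequality yields $\theta^3(\E\zeta^2)^2\le\psi(u)\,\E[\zeta^2+\theta^2|\zeta|^3]$. Hence
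\[
2\theta^3|u|^2\le\psi(u)\Big(1+\frac{\theta^2}2|u|\,\E|D|^3\Big).
\]
Integrate against $\pi$, and use (\ref{eq:mom}) and $\pi(|u|)\le\sqrt V$. This gives
\[
2\theta^3V\le p+O(\sqrt\theta)\,\big(1+\sqrt{\theta^3V}\big),
\]
so $\theta^3V\le p/2+o(1)$, which proves part 3.

For the last assertion, part 1 gives the lower bound. Part 3 gives the upper bound when $\theta$ is chosen so that $c_\theta p\theta^3=\ell^2$.
\end{proof}

\end{document}
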